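# Up-Interpolation Is a Positional Encoding for Visual Autoregressive Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Visual Autoregressive (VAR) block enlarges a token map by bicubic interpolation and passes the result to a transformer. Without a positional encoding, a token sees only its own value and the histogram of all tokens. We show that this is enough to locate it, because the linear relations among interpolated tokens fix their arrangement. For every injective linear up-sampling layer, we determine exactly which image-to-image maps a block with one single-head attention layer approximates in $L^\alpha$. For bicubic doubling, these are all maps if the image is not square, and the maps commuting with transposition if it is. We then find the precision that this mechanism needs. For a uniformly random image and $N$ output tokens, the histogram determines the image up to symmetry with $(\frac43+\epsilon)\log_2N$ bits per token, and fails to do so with $\frac43\log_2N-O(1)$ bits. The same threshold governs universality at almost all pixels. For universality at all pixels, the threshold is $2\log_2N$.

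## 1 Introduction

Visual Autoregressive (VAR) models [TJY+24] generate images from coarse to fine by alternating up-interpolation with attention. Chen, Li, Liang, Shi and Song [CLL+25] studied their universality. They announce that one interpolation layer and one single-head attention layer suffice to approximate any Lipschitz image-to-image map. Their formal result (Theorem 5.6 there) bounds the error for targets that are assumed to factor through the interpolation pyramid.

Their architecture has no positional encoding. Every layer after the interpolation is therefore permutation equivariant, which normally rules out universality [YBR+20]. But interpolated tokens are not arbitrary. After doubling, $N$ tokens have only $N/4$ free values, so they might fit together in only one way, like the pieces of a jigsaw puzzle. This raises two questions.

1. **Can interpolation replace a positional encoding?** Which maps does a single VAR block approximate when nothing is assumed about the target?
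2. **How much precision does this take?** How many bits must a token carry before an interpolated image can be reassembled from its shuffled tokens?

Our contributions are the following.

- **The exact class of approximable maps (see Theorem 5.1).** For any injective linear layer $U$, VAR blocks approximate exactly the maps that are equivariant under the permutations preserving the column space of $U$. More heads or more attention layers do not enlarge this class.
- **Universality with bicubic interpolation (see Theorem 5.2 and Corollary 5.3).** We compute this group for every integer scale factor. For doubling, it is trivial on non-square images, so one block is universal. On square images, transposition is an obstruction, and it is the only one.
- **Sharp precision thresholds (see Theorems 6.10 and 7.1).** For doubling, the threshold for reassembling a random image is $\frac43\log_2N$ bits per token. This is also the threshold for computing every equivariant target at almost all pixels. For all pixels, the threshold is $2\log_2N$.

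The exponent $4/3$ is the main technical result. Near this threshold, many tokens are equal, and many 5-tuples of unrelated tokens satisfy an interpolation relation by accident. We show that these accidents cannot be assembled into a second image.

**Roadmap.** Section 2 reviews related work, and Section 3 defines the model. Section 4 proves a contextual mapping property, which Section 5 uses to characterize the approximable maps. Section 6 proves the reconstruction threshold. Section 7 applies it to universality at finite precision, and Section 8 concludes.

## 2 Related Work

**Universality of Transformers.** [YBR+20] show that transformers approximate all continuous permutation equivariant maps, and all continuous maps once a positional encoding is added. [KS24] show that one softmax layer is enough, and [HWG+24] extend their key lemma to weights of any rank. Recent quantitative results for non-equivariant targets also use explicit positional codes [ATT26]. We use the quantize, label and look-up scheme of [YBR+20, KS24], but add no positional information.

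**Implicit Positional Information.** Zero padding leaks position into convolutional networks [IJB20, XWC+21], as do up-sampling filters [KAL+21]. Causal masks do the same for language models [HRP+22]. In these settings, later layers have access to the layout of their inputs, whereas ours receive an unordered collection. The linear relations left by resampling are also used in image forensics [PF05].

**Unlabeled Sensing.** Recovering $x\in\mathbb R^n$ from the shuffled entries of $Ux$ is called unlabeled sensing. For generic $U$, $2n$ entries determine every signal [UHV15, Dok18], and $n+1$ entries determine a generic signal [TP19]. [HT25] study Toeplitz matrices. Our step of discarding finitely many proper subspaces comes from this literature. Results for generic matrices do not cover a fixed sparse matrix such as bicubic interpolation, and they give no threshold for the alphabet size.

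**Random Jigsaw Puzzles.** [MR15] asked when a random jigsaw puzzle has a unique assembly. The threshold exponent was found in [BFM16, NPS16] and refined in [BBN17, Mar17]. We borrow the counting lower bound from this line of work, and the first-moment bound over windows from [BFM16]. A jigsaw piece carries labels that it shares with its neighbors. Our pieces are single values, our constraints involve up to five pieces, and we are not told which pieces are original samples. The rank and rigidity arguments of Section 6 handle these differences.

## 3 Preliminary

Section 3.1 fixes notation. Section 3.2 defines the up-interpolation layer, and Section 3.3 defines the networks.

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$, and $e_k$ for a standard basis vector. A token map with $n$ pixels and $d\ge1$ channels is a matrix $X\in\mathbb R^{n\times d}$, whose row $X_p$ is the token at pixel $p$. Its *histogram* is the multiset of its tokens. A permutation acts by $(\pi Y)_p=Y_{\pi(p)}$, and we identify it with the matrix of this action. We write $\mathrm{col}(U)$ for the column space of $U$. For $1\le\alpha<\infty$, the space $L^\alpha$ consists of the maps $[0,1]^{n\times d}\to\mathbb R^{N\times d}$ with finite norm $(\int\|f(X)\|_\alpha^\alpha\,\mathrm dX)^{1/\alpha}$. Distances between pixels are $\ell_\infty$ distances.

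### 3.2 Up-Interpolation Layer

**Definition 3.1** (Admissible Kernel). Let $a\ge2$ be an integer. An even function $W$ is *admissible* if $W(0)=1$, if $W$ vanishes at $\pm1$ and outside $(-2,2)$, and if the following hold for $t\in\{1/a,\dots,(a-1)/a\}$:

- The outer weights $W(1+t)$ and $W(2-t)$ are nonzero.
- Each inner weight $W(t)$, $W(1-t)$ exceeds the absolute value of each outer weight.
- The squares of the four weights sum to less than $1$.

**Definition 3.2** (Up-Interpolation Layer). Let $h,w\ge4$, let $n=hw$ and $N=a^2n$, and let $W$ be admissible. Define $A\in\mathbb R^{ah\times h}$ and $B\in\mathbb R^{aw\times w}$ by $A_{i,k}=W(i/a-k)$ and $B_{j,l}=W(j/a-l)$. The layer is $X\mapsto UX$, where $U=A\otimes B$. The row $U_p=A_i\otimes B_j$ is the *stencil* of the output pixel $p=(i,j)$.

**Fact 3.3.** *For $0<\kappa\le1$, the standard bicubic kernel [Key81] with parameter $-\kappa$ is admissible for every $a$.*

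*Proof.* For $t\in(0,1)$ and $s=1-t$, this kernel has $W(t)=s^2(1+2t)+\kappa t^2s$ and $W(1+t)=-\kappa ts^2$. The first two conditions follow. The sum of squares is
$$1-2t^2s^2\big(3+4ts-\kappa(1+4ts)-\kappa^2(1-2ts)\big)<1.\qquad\square$$

**Definition 3.4** (Doubling Layer). The *doubling layer* has $a=2$, $W(3/2)=-\tau$ and $W(1/2)=\mu:=\frac12+\tau$, where $\tau\in[-\frac1{16},\frac18]\setminus\{0\}$.

This is the four-point scheme of [DLG87], and it is admissible. The usual bicubic kernels give $\tau=1/16$ and $\tau=3/32$. Negative $\tau$ arises from kernels with values in $[0,1]$, the range used in [CLL+25].

**Remark 3.5.** We keep the sampling points and the $4\times4$ stencil of [CLL+25, Definition 3.2], and read out-of-range tokens as zero. Their formula has fractional indices, which we interpret in the usual way by moving the fractional part into the kernel. Rounding the indices instead would give neighboring pixels equal tokens, and hence equal outputs, which excludes universality at once.

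### 3.3 VAR Transformer Blocks

In this subsection, $U\in\mathbb R^{N\times n}$ is any matrix of rank $n$.

**Definition 3.6** (VAR Block). We use the following layers:

- $\mathsf{Attn}(Y)=\mathsf{Softmax}(YW_QW_K^\top Y^\top)YW_V$, with a row-wise softmax and $d\times d$ weights.
- $\mathsf{FFN}$ applies $y\mapsto y+W_2\mathsf{ReLU}(W_1y+b_1)+b_2$ to each token, with any hidden width.

A *VAR block* is a map $X\mapsto\mathsf{FFN}_2\circ\mathsf{Attn}\circ\mathsf{FFN}_1(UX)$. A *position-free network* is a map $X\mapsto F(UX)$, where $F:\mathbb R^{N\times d}\to\mathbb R^{N\times d}$ is Borel and commutes with all permutations.

These are the layers of [CLL+25]. Their Definition 3.8 omits $\mathsf{FFN}_1$. We include it, as do the one-attention-layer transformers of [KS24, HWG+24] on which their proof rests. Every VAR block is position-free. So is $U$ followed by any unmasked transformer without positional encoding.

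**Definition 3.7** (Symmetry Group). Let $G$ be the group of permutations $g$ with $g\,\mathrm{col}(U)=\mathrm{col}(U)$. For $g\in G$, define $T_g$ by $gU=UT_g$. A map $f$ is *$G$-equivariant* if $f(T_gX)=gf(X)$ for all $g\in G$ and all $X$.

## 4 Attention without a Skip Connection Is a Contextual Mapping

The contextual mapping lemmas of [KS24, HWG+24] use a skip connection around attention and require distinct tokens. In this section we prove a version that needs neither, and derive a look-up lemma from it.

**Lemma 4.1** (Contextual Mapping). *Let $z\in\{M^2+1,\dots,M^2+M\}^N$ and $p\in[N]$. The number*
$$\frac{\sum_jz_j\exp(z_pz_j)}{\sum_j\exp(z_pz_j)}$$
*determines both $z_p$ and the histogram of $z$.*

*Proof.* Let $P(s)=\sum_js^{z_j}$ and $R(s)=sP'(s)/P(s)$. The number is the value of $R(t^{z_p})\in\mathbb Q(t)$ at the transcendental point $t=\exp(1)$, so it determines this rational function.

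If all $z_j$ are equal, the function is the constant $z_p$. Otherwise its expansion at zero begins with $\min_jz_j+ct^{\gamma z_p}$, where $c>0$ and $\gamma\in[M-1]$ is the gap between the two smallest distinct entries. Since $\gamma=\lfloor\gamma z_p/M^2\rfloor$, the exponent determines $z_p$. We then know $R$, and $P(1)=N$ determines $P$. $\square$

**Lemma 4.2** (Look-Up). *Suppose that the following are given:*

- *Numbers $L,\Lambda>0$ and $\eta>\delta>0$. The cell of a token $y$ is $\lfloor y/\eta\rfloor\in\mathbb Z^d$. A token map is safe if its entries lie in $[-L,L]$ and avoid all intervals $(k\eta-\delta,k\eta)$, $k\in\mathbb Z$.*
- *A function $\Psi$ from pairs (cell, multiset of $N$ cells) to $[-\Lambda,\Lambda]^d$.*

*Then some $\mathsf{FFN}_2\circ\mathsf{Attn}\circ\mathsf{FFN}_1$ has all its outputs in $[-\Lambda,\Lambda]$ and satisfies the following. For every safe $Y$, its output at $p$ is $\Psi$ applied to the cell of $Y_p$ and the multiset of cells of $Y$.*

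*Proof.* An FFN can cancel its skip connection, because $y=\mathsf{ReLU}(y)-\mathsf{ReLU}(-y)$. Each of its outputs can therefore be any sum of continuous piecewise linear functions of single coordinates. On safe inputs, each coordinate of the cell is such a function.

Using a mixed-radix sum, $\mathsf{FFN}_1$ gives the finitely many cells distinct labels in $\{M^2+1,\dots,M^2+M\}$, for some $M$, and writes the label in the first channel. With $W_Q=W_K=W_V=e_1e_1^\top$, attention computes the number in Lemma 4.1. This number takes finitely many values on safe inputs. Let $\mathsf{FFN}_2$ interpolate $\Psi$ linearly between these values and be constant beyond them. $\square$

## 5 Universality of a Single VAR Block

Section 5.1 reduces universality to the group $G$. Section 5.2 computes $G$ for up-interpolation layers, and Section 5.3 combines the two.

### 5.1 The Approximable Maps

**Theorem 5.1** (Closure of VAR Blocks). *Let $U$ have full column rank and let $f\in L^\alpha$. The following are equivalent:*

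1. *$f$ is an $L^\alpha$ limit of VAR blocks.*
2. *$f$ is an $L^\alpha$ limit of position-free networks.*
3. *$f$ agrees almost everywhere with a $G$-equivariant Borel map on $\mathbb R^{n\times d}$.*

*Proof.* Clearly 1 implies 2. Position-free networks are $G$-equivariant, since $F(UT_gX)=F(gUX)=gF(UX)$. Given 2, pass to a subsequence that converges almost everywhere on the cube. Take its pointwise limit wherever it exists, and zero elsewhere. This gives 3.

Now assume 3, and let $f$ denote the equivariant map. Clipping entries preserves equivariance, so we may assume that they lie in $[-\Lambda,\Lambda]$.

For $\pi\notin G$, the inputs $X$ for which all columns of $\pi UX$ lie in $\mathrm{col}(U)$ form a proper subspace. Fix $\epsilon>0$. By Lusin's theorem, the cube contains a compact set $K$ of measure at least $1-\epsilon$ that avoids these subspaces and on which $f$ is continuous. On $\mathcal K=\bigcup_\pi\pi UK$, define
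$$F(\pi UX)=\pi f(X).$$
This is well defined. Indeed, if $\pi UX=\pi'UX'$ with $X,X'\in K$, then $g=\pi'^{-1}\pi$ lies in $G$ and $X'=T_gX$, so $\pi'f(X')=\pi f(X)$.

The map $F$ commutes with all permutations. It is continuous on each of finitely many compact pieces, so it is uniformly continuous. Choose $\eta$ so that inputs within $\eta$ have outputs within $\epsilon$, entrywise.

Suppose that $Y,Y'\in\mathcal K$ have the same multiset of cells, and that $Y_p$ and $Y'_{p'}$ have the same cell. Some permutation then matches the cells of $Y'$ with those of $Y$ and matches $p'$ with $p$. Hence $\|F(Y)_p-F(Y')_{p'}\|_\infty\le\epsilon$. Define $\Psi$ by choosing one value $F(Y)_p$ for each pair that occurs, and zero for the other pairs.

Apply Lemma 4.2. For large $L$ and small $\delta$, the token map $UX$ is safe outside a set of measure $\epsilon$. The entrywise error is then at most $\epsilon$ outside a set of measure $2\epsilon$, and at most $2\Lambda$ everywhere. Letting $\epsilon\to0$ gives 1. $\square$

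### 5.2 The Symmetry Group of Up-Interpolation

**Theorem 5.2** (Symmetries of Up-Interpolation). *Let $U$ be as in Definition 3.2. Then $G$ is generated by the swaps of pixels with equal stencils, together with the transposition $(i,j)\mapsto(j,i)$ when $h=w$.*

*Proof.* These permutations belong to $G$. Conversely, let $g\in G$. It suffices to show that $T_g$ is the identity or the transposition of the input grid.

**Step 1: $T_g$ permutes the input pixels.** The matrix $T_g$ has finite order, so $|\det T_g|=1$. The stencils at the pixels $(ak,al)$ form the identity matrix. Restricting $gU=UT_g$ to these pixels shows that each row of $T_g$ is a stencil. All other stencils have Euclidean norm below $1$. By Hadamard's inequality, each row of $T_g$ is a standard basis vector, so $T_g$ is a permutation matrix.

**Step 2: $T_g$ preserves adjacency.** For input pixels $v,v'$, the number $\max_p|U_{p,v}U_{p,v'}|$ is invariant under $T_g$. It is the product of the corresponding numbers for $A$ and $B$. Let $\beta\in(0,1)$ be the largest value of $W(t)W(1-t)$ over the $t$ in Definition 3.1. By admissibility, $\max_i|A_{i,k}A_{i,k'}|$ equals $1$ if $k=k'$, equals $\beta$ if $|k-k'|=1$, and is smaller than $\beta$ otherwise. The same holds for $B$. So the product equals $\beta$ exactly for horizontal and vertical neighbors. Hence $T_g$ is an automorphism of the grid graph, that is, a symmetry of the rectangle.

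**Step 3: $T_g$ reverses no axis.** A stencil has exactly two nonzero entries if and only if one coordinate of its pixel is below $a$ and the other is a multiple of $a$. In such a stencil, the entry of smaller absolute value lies one step after the larger one, in a positive axis direction. Both directions occur, and $T_g$ preserves this set of stencils. So $T_g$ maps positive axis directions to positive axis directions. $\square$

### 5.3 The Universality of VAR Blocks

For the doubling layer, the rows of $A$ have distinct supports, as do those of $B$, so all stencils are distinct. Theorems 5.1 and 5.2 now answer the first question.

**Corollary 5.3** (Universality without Positional Encoding). *Let $U$ be the doubling layer, or any up-interpolation layer with distinct stencils.*

- *If $h\ne w$, VAR blocks are dense in $L^\alpha$.*
- *If $h=w$, their closure consists of the maps that commute almost everywhere with transposition of the image.*

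**Remark 5.4.** The positional information comes from redundancy. An invertible $n\times n$ layer, even a zero-padded convolution, has $G=S_n$. In contrast, for $n\ge2$, appending the single token $\sum_kc_kX_k$ with distinct $c_k>0$ already makes $G$ trivial, since no other permutation preserves the line through $(c,-1)$. Also, $L^\alpha$ cannot be replaced by the uniform norm, because all output tokens are equal at $X=0$.

## 6 Reconstructing an Image from Its Histogram

Section 5 discards a null set of inputs, which says nothing about images with finitely many gray levels. From now on, $U$ is the doubling layer, $\tau$ and $d$ are fixed, and $h,w\to\infty$. The input $X$ is uniform on $[q]^{n\times d}$ with $q\ge2$. Each input token thus has $Q=q^d$ values, or $\log_2Q$ bits.

Section 6.1 describes the local relations among tokens, and Section 6.2 proves two rank inequalities. Section 6.3 shows that a valid rearrangement breaks few relations. Section 6.4 shows that such a rearrangement acts as a symmetry, and Section 6.5 derives the threshold.

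### 6.1 Checks

Let $\mathcal P=[2h]\times[2w]$. A *line* is a row or a column of $\mathcal P$. With $e_k=0$ for $k\notin[h]$, we have
$$A_{2k}=e_k,\qquad A_{2k+1}=\mu(e_k+e_{k+1})-\tau(e_{k-1}+e_{k+2}).$$
Statements about $A$ apply equally to $B$. A *codeword* is an element of $\mathrm{col}(U)$, viewed as an array $AxB^\top$ with $x\in\mathbb R^{h\times w}$.

**Definition 6.1** (Check). Let the pixel $p$ have an odd coordinate along the axis direction $u$. The *check* centered at $p$ along $u$ is the array $\chi$ with entries $1$ at $p$, $-\mu$ at $p\pm u$, and $\tau$ at $p\pm3u$. Entries outside $\mathcal P$ are dropped. We also regard a check as its set of at most five pixels.

**Fact 6.2.** *The following hold.*

1. *An array is a codeword if and only if it is orthogonal to every check.*
2. *Each check has diameter at most $6$, and each pixel is in at most $8$ checks. Horizontal or vertical neighbors share a check.*
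3. *Any two stencils are linearly independent, as are any two rows of $A$. Stencils of pixels at distance more than $6$ have disjoint supports. Each input pixel is in the support of at most $25$ stencils.*
4. *A nonzero vector $y=Ax$ has three nonzero entries among some six consecutive positions.*

*Proof.* For Part 1, codewords satisfy the checks, and the checks determine an array from its entries at the pixels $(2k,2l)$. Parts 2 and 3 follow by inspecting supports.

For Part 4, let $x_k$ be the first nonzero entry of $x$. If $k\ge2$, then $y_{2k-3}$, $y_{2k}$ and at least one of $y_{2k-1},y_{2k+2}$ are nonzero. If $k=1$, then $y_2\ne0$. Moreover, any three of the forms
$$y_1=\mu x_1-\tau x_2,\quad y_3=\mu x_1+\mu x_2-\tau x_3,\quad y_4=x_2,\quad y_6=x_3$$
are independent, so at most two of them vanish. $\square$

### 6.2 Two Rank Inequalities

The additive constants in the next lemma are what give the exact exponent.

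**Lemma 6.3** (Rank Inequalities). *Let $h,w\ge12$, and let $S\subseteq\mathcal P$ be nonempty with diameter at most $\min(h,w)$. Let $\mathcal C_S$ be the space of codewords supported in $S$. Then:*

- **Part 1.** *The stencils of the pixels in $S$ span a space of dimension at least $(|S|+3)/4$.*
- **Part 2.** *If $\mathcal C_S\ne\{0\}$, then $\dim\mathcal C_S\le(|S|-3)/4$.*

*Proof.* Along each axis, $S$ stays at distance at least $6$ from one of the two ends. We treat the case of the two upper ends. For a lower end, reverse the order on that axis and use the symmetry of the weights. The *leading index* of a nonzero $h\times w$ array is its lexicographically last nonzero position.

**Part 1.** Only the four pixels in $\{2k-3,2k\}\times\{2l-3,2l\}$ can be pixels of $S$ whose stencil has leading index $(k,l)$. Suppose that $\ell$ leading indices occur. If the smallest occurs once, then $|S|\le4\ell-3$ and the dimension is at least $\ell$. Otherwise two independent stencils share it, and a combination of them has a still smaller leading index. The dimension is then at least $\ell+1\ge|S|/4+1$.

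**Part 2.** The arrays $x$ with $AxB^\top\in\mathcal C_S$ have exactly $\dim\mathcal C_S$ different leading indices. If $x$ has leading index $(k,l)$, then $AxB^\top$ is nonzero on $\{2k,2k+3\}\times\{2l,2l+3\}$. These sets are disjoint for different leading indices, which gives $4\dim\mathcal C_S$ pixels of $S$.

Now take $x$ with the smallest leading index $(k,l)$. None of the pixels counted so far lies in row $2k-2$ or row $2k+1$. If row $k-1$ of $x$ is nonzero, then row $2k-2$ of $AxB^\top$ is nonzero. Otherwise row $2k+1$ is nonzero. By Fact 6.2(4), that row contains three more pixels of $S$. $\square$

### 6.3 Broken Checks Are Sparse

**Definition 6.4** (Broken Checks and Clusters). Let $\pi$ be a permutation of $\mathcal P$, and let $\mathcal H$ be a set of checks.

- We call $\pi$ *consistent* with $X$ if $\pi UX=UX'$ for some real $X'$.
- For a check $\chi$, let $\chi^\pi=\sum_p\chi_pU_{\pi(p)}$. The check is *broken* if $\chi^\pi\ne0$.
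- Let $r(\mathcal H)$ be the dimension of the span of $\{\chi^\pi:\chi\in\mathcal H\}$.
- Link two pixels of $\bigcup\mathcal H$ if their images under $\pi$ are within distance $6$. The connected components are the *clusters*, and $c(\mathcal H)$ is their number.

Consistency implies $\chi^\pi X=0$ for every check, so a broken check is a relation that holds by accident.

An unbroken check lies in a single cluster. Otherwise, since different clusters use disjoint sets of input pixels, each of its parts would sum to zero separately. One part has at most two pixels, which contradicts Fact 6.2(3).

**Lemma 6.5** (First Moment). *Fix $\theta,R>0$ and let $Q\ge N^\theta$. With probability $1-o(1)$, every $\pi$ consistent with $X$ satisfies*
$$c(\mathcal H)\ge\theta\,r(\mathcal H)\quad\text{whenever }\textstyle\bigcup\mathcal H\text{ has diameter at most }R.\tag{1}$$

*Proof.* Up to translation, there are $O_R(1)$ such sets $\mathcal H$. The equations $\chi^\pi X=0$ for $\chi\in\mathcal H$ depend only on this shape and on an injection of its pixels into $\mathcal P$. There are $O_R(N^c)$ injections with $c$ clusters, since we choose one image per cluster and then bounded offsets.

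A system of rank $r$ determines $r$ input tokens from the others, so it holds with probability at most $Q^{-r}$. Only finitely many pairs $(c,r)$ occur, and each pair with $c<\theta r$ contributes $O_R(N^{c-\theta r})=o(1)$. $\square$

**Lemma 6.6** (Two Exceptional Pixels). *For all $\theta>4/3$ and $R_1\in\mathbb N$, there is an $R$ such that the following holds for large $h,w$. If $\pi$ satisfies (1), then for every ball of radius $R_1$ in $\mathcal P$, some set of at most two pixels meets every broken check that meets the ball.*

*Proof.* Let $\delta=(\theta-4/3)/1000$. Let $D_t$ be the concentric ball of radius $R_1+12t$, and let $b_t$ count the broken checks that meet it. We may assume $b_0\ge1$. Since $b_t\le8|D_t|$ grows polynomially, some $t$ with $1\le t\le t_0(\delta,R_1)$ has $b_t\le(1+\delta)b_{t-1}$.

Take $R=2(R_1+12t_0+6)$. Let $\mathcal H$ be the set of checks meeting $D_t$, and put $r=r(\mathcal H)\ge1$.

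**Step 1: $b_t\le200r$.** Choose $r$ input coordinates onto which the span of the $\chi^\pi$, $\chi\in\mathcal H$, projects injectively. Every nonzero $\chi^\pi$ is nonzero at one of them. By Fact 6.2, each coordinate is involved in at most $25\cdot8$ checks.

**Step 2: few clusters reach the rim.** Let $\Gamma$ consist of the pixels of $D_t$ at distance more than $R_1+12t-6$ from the center. For large $h,w$, the ball misses one side in each pair of opposite sides of $\mathcal P$, so $\Gamma$ is connected in the grid graph.

Let $\mathcal H'\subseteq\mathcal H$ be the set of checks meeting $\Gamma$. It is a connected hypergraph by Fact 6.2(2), and it contains every check of $\mathcal H$ that leaves $D_t$. Its checks miss $D_{t-1}$, so at most $\delta b_t\le200\delta r$ of them are broken. An unbroken check meets one cluster, and a broken check meets at most five. Hence at most $1+800\delta r$ clusters meet $\bigcup\mathcal H'$.

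Let $S_1,\dots,S_k$ be the remaining clusters, and let $S\subseteq D_t$ be their union. By (1), we have $\theta r\le k+1+800\delta r$, and therefore
$$r<\tfrac34(k+1).\tag{2}$$

**Step 3: the remaining clusters force rank.** Let $V$ be the space of arrays that equal $\pi Ux$ on $S$, for some $x\in\mathbb R^n$, and vanish elsewhere. Different clusters use disjoint sets of input pixels. So $\dim V$ is the sum over $j$ of the ranks of the stencils of $\pi(S_j)$. For the same reason, each $v\in V$ agrees with some $\pi Ux$ on all of $\bigcup\mathcal H$.

Consider the linear maps
$$\Phi(x)=(\chi^\pi x)_{\chi\in\mathcal H}\ \text{ on }\mathbb R^n,\qquad\Phi'(v)=(\langle\chi,v\rangle)_{\chi\in\mathcal H}\ \text{ on }V.$$
The map $\Phi$ has rank $r$, and its image contains that of $\Phi'$. Checks outside $\mathcal H$ miss $S$, so $\ker\Phi'\subseteq\mathcal C_S$. If $\mathcal C_S\ne\{0\}$, then
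$$r\ge\dim V-\dim\mathcal C_S\ge\frac{|S|+3k}4-\frac{|S|-3}4=\frac34(k+1),$$
where the second step applies Lemma 6.3 to each $\pi(S_j)$ and to $S$, all of which have bounded diameter. This contradicts (2).

Hence $\Phi'$ is injective, and $k\le\dim V\le r<\frac34(k+1)$. This forces $k=\dim V=r\le2$. Each $S_j$ then has rank one, so it is a single pixel and $|S|\le2$. Also, $\Phi$ and $\Phi'$ have the same image. If $\chi\in\mathcal H$ misses $S$, its coordinate vanishes on this image, so $\chi$ is unbroken. $\square$

### 6.4 Rigidity

We first classify short relations. We then show that $\pi$ is rigid along lines, and finally on the whole grid. Call a row index of $A$ *regular* if it is not $1$, $3$ or $2h-1$, the three rows truncated by the boundary.

**Lemma 6.7** (Short Relations). *The following hold.*

- **Part 1.** *Every linear dependence among at most five distinct regular rows of $A$ is a multiple of $A_i-\mu(A_{i-1}+A_{i+1})+\tau(A_{i-3}+A_{i+3})=0$, for a regular odd $i$.*
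- **Part 2.** *If the pixel $v$ has a coordinate at least $3$ and $v'\ne v$, then $\|U_v-U_{v'}\|_\infty>\frac98|\tau|$.*

*Proof.* **Part 1.** Identify $e_k$ with $z^k$. The even rows are monomials, and the regular odd rows are shifts of
$$\varphi(z)=-\tau+\mu z+\mu z^2-\tau z^3=-\tau(1+z)\Big(z^2-\big(2+\tfrac1{2\tau}\big)z+1\Big).$$
A dependence using $s\ge1$ odd rows gives a polynomial $\psi$ with $s$ terms such that $\psi\varphi$ has at most $5-s$ terms. Since $|2+\frac1{2\tau}|\ge6$, the polynomial $\varphi$ has nonzero roots of different moduli. It therefore divides no monomial or binomial, and so $s\le2$.

If $s=2$, we may take $\psi=1+\lambda z^j$. For $j\ge2$, the two lowest and the two highest terms of $\psi\varphi$ survive. For $j=1$, at most one of the middle coefficients $\mu-\lambda\tau$, $\mu(1+\lambda)$, $\lambda\mu-\tau$ vanishes. Both cases leave at least four terms, so $s=1$.

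**Part 2.** Define the *core* of $(i,j)$ as the set of input pixels $(k,l)$ with $|2k-i|\le1$ and $|2l-j|\le1$. A stencil is constant on its core, with value $1$, $\mu$ or $\mu^2$. Its other entries have absolute value at most $|\tau|$.

Our range of $\tau$ gives $\mu^2\ge3|\tau|$, so stencils with different cores are at distance at least $2|\tau|$. If $v$ and $v'$ have the same core, they agree in one coordinate and have the values $1$ and $2$ in the other. The distance is then at least $\mu(1-\mu)\ge\frac{15}{64}>\frac98|\tau|$. $\square$

**Lemma 6.8** (Rigidity on a Line). *There is an absolute constant $m\ge20$ with the following property. Suppose that:*

- *$p_0,\dots,p_{2m}$ are consecutive pixels of a line, starting at an even position.*
- *The checks along this line centered at $p_3,p_5,\dots,p_{2m-3}$ are unbroken.*

*Then $\pi(p_0),\pi(p_2),\dots,\pi(p_{2m})$ are consecutive even positions of a line, in increasing or decreasing order.*

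*Proof.* **Step 1: most images are collinear.** Let $\chi$ be one of these checks. Taking $\mathcal H=\{\chi\}$ gives a single cluster, so the image of $\chi$ has diameter at most $24$. Write its relation as $\sum_{s=1}^5\chi_sA_{i_s}\otimes B_{j_s}=0$. Unless the image is within distance $30$ of a corner, all $i_s$ are regular or all $j_s$ are regular. Assume the former, by symmetry.

If the $i_s$ are not all distinct, the distinct rows among the $A_{i_s}$ are independent by Lemma 6.7. The terms with any given value of $i_s$ then sum to zero. Each such group has at least three terms, so all $i_s$ are equal.

If the $i_s$ are distinct, then $(\chi_sB_{j_s,l})_s$ is a dependence among the $A_{i_s}$ for every $l$. No four of these rows are dependent, so all such dependences are proportional. Hence the $B_{j_s}$ are parallel, and all $j_s$ are equal. In both cases the image lies in a line.

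**Step 2: a starting triple.** Since $\pi$ is injective, only $O(1)$ of our checks have an image near a corner. For large $m$, there is therefore a long run of consecutive checks with collinear images. Consecutive checks share three pixels, so all these images lie in one line.

That line has only three irregular positions. So two consecutive checks of the run, centered at $p_t$ and $p_{t+2}$, have images at regular positions. By Lemma 6.7, both images are checks. Comparing coefficients shows that each inner pair maps to an inner pair. Thus $\pi(p_{t-1}),\pi(p_{t+1}),\pi(p_{t+3})$ are consecutive even positions of a line.

**Step 3: propagation.** Let $t$ be odd with $3\le t\le2m-3$. Suppose that $\pi$ maps $p_{t-3},p_{t-1},p_{t+1}$ to the even positions $v-3u,v-u,v+u$ of a line. Subtracting the check centered at $v$ from the relation given by the check at $p_t$ yields
$$U_{\pi(p_t)}-U_v=\tau\big(U_{v+3u}-U_{\pi(p_{t+3})}\big),$$
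where $U_{v+3u}=0$ if $v+3u\notin\mathcal P$.

Stencil entries lie in $[-\frac18,1]$, so the right side has $\ell_\infty$ norm at most $\frac98|\tau|$. The position of $v$ on its line is at least $3$. By Lemma 6.7, both sides vanish, and hence $\pi(p_{t+3})=v+3u$. The same argument works backwards, and induction completes the proof. $\square$

**Lemma 6.9** (Rigidity on the Grid). *Let $h,w$ be large, and let $\pi$ satisfy the conclusion of Lemma 6.6 with $R_1=m+3$. Then there is a $g\in G$ such that $\pi y=gy$ whenever $y$ and $\pi y$ are both codewords.*

*Proof.* A *window* is a subset of $\mathcal P$ of the form $\{(2k+2s,2l+2t):0\le s,t\le m\}$. For each window, fix the set of at most two exceptional pixels for the ball of radius $R_1$ around its center. Call a line *clean* for the window if it avoids this set. Every check that lies along a clean line and meets the ball is unbroken.

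**Step 1: an isometry in each window.** Lemma 6.8 applies to the clean rows and columns of the window. Choose clean columns $j$ and $j+2$. The difference $\pi(i,j+2)-\pi(i,j)$ is affine in the row index $i$. On clean rows it takes one of four values, and there are more than four clean rows. So it is constant.

Hence an affine map $g$ agrees with $\pi$ on the clean rows of the window, and therefore also on its clean columns. Its linear part sends the two axis directions to signed axis directions. These are not parallel, because $\pi$ is injective on two consecutive clean rows. So $g$ is an isometry. At a crossing of a clean row and a clean column, both coordinates of the image are even. Thus $g$ preserves $(2\mathbb Z)^2$.

**Step 2: the isometry is a global symmetry.** Two windows that differ by one step share at least two rows that are clean for both. So all windows have the same $g$.

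Each side of the rectangle $[2,2h]\times[2,2w]$ contains a pixel of $(2\mathbb Z)^2$ at which $g=\pi$. Hence $g$ maps the rectangle into itself, and is one of its symmetries.

Take a clean row $i$ of a window that meets column $2$. The check centered at $(i,1)$ is unbroken, so
$$U_{\pi(i,1)}=\mu U_{g(i,2)}-\tau U_{g(i,4)}.$$
This stencil has exactly two nonzero entries. As in Step 3 of Theorem 5.2, the vector $g(i,4)-g(i,2)$ points in a positive direction. The same holds for the other axis. So $g$ is the identity, or $h=w$ and $g$ is the transposition. In both cases $g\in G$.

**Step 3: the exceptions change no value.** Fix an even column $j$ and a set $I$ of six consecutive rows. Choose a window that contains the pixels of column $j$ in all even rows within distance $3$ of $I$. We claim that $\pi(i,j)=g(i,j)$ for every clean $i\in I$.

For even $i$, this is Step 1. Let $i$ be odd, and let $j'$ be a clean column of the window. The vertical check centered at $(i,j')$ is unbroken for both $\pi$ and $g$, and these maps agree on its other pixels. So $\pi(i,j')=g(i,j')$. Lemma 6.8, applied to row $i$, extends this equality to column $j$.

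The codeword $\pi y-gy$ therefore has at most two nonzero entries among any six consecutive positions of an even column. By Fact 6.2(4), its even columns vanish, so it is zero. $\square$

### 6.5 The Reconstruction Threshold

Call $X$ *rigid* if, whenever $X'$ is real and $UX'$ has the same histogram as $UX$, we have $X'=T_gX$ for some $g\in G$.

**Theorem 6.10** (Reconstruction Threshold). *Fix $\epsilon>0$.*

- **Part 1.** *If $Q\ge N^{4/3+\epsilon}$, then $X$ is rigid with probability $1-o(1)$.*
- **Part 2.** *Let $\tau$ be rational. There is a $c_0=c_0(\tau,d)>0$ such that, if $Q\le c_0N^{4/3}$, the number $Z$ of possible histograms of $UX$ is $o(Q^n)$. In particular, $X$ is rigid with probability $o(1)$.*

*Proof.* **Part 1.** Apply Lemmas 6.5 and 6.6 with $\theta=4/3+\epsilon$ and $R_1=m+3$. With probability $1-o(1)$, Lemma 6.9 applies to every consistent $\pi$. Using it in each channel, $UX'=\pi UX$ gives $UX'=gUX=UT_gX$.

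**Part 2.** An output token takes at most $CQ$ values, for some integer $C=C(\tau,d)$. Hence
$$Z\le\binom{CQ+N}{N}\le\big(6C\max(1,Q/N)\big)^N,\qquad\text{while}\qquad Q^n=(Q^{1/4})^N.$$
For small $c_0$, the ratio $Z/Q^n$ is at most $2^{-N}$ whenever $(12C)^4\le Q\le c_0N^{4/3}$. For smaller $Q$, we have $Z=N^{O(1)}$ and $Q^n\ge2^{N/4}$. Finally, $|G|\le2$, so at most $2Z$ inputs are rigid. $\square$

## 7 Universality at Finite Precision

In this section we translate Theorem 6.10 back to VAR blocks. A *target* is any $G$-equivariant map $f:[q]^{n\times d}\to\mathbb R^{N\times d}$, which is no restriction when $h\ne w$. Let $\mathrm{Err}$ be the number of pixels at which a network's output differs from $f(X)$ by at least $1/2$ in $\ell_\infty$ norm.

**Theorem 7.1** (Precision Thresholds for Universality). *Let $\tau$ be rational and fix $\epsilon>0$. The following hold, with $o(\cdot)$ terms that do not depend on the target.*

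- **Part 1 (almost all pixels).** *If $Q\ge N^{4/3+\epsilon}$, every target has a VAR block with $\mathbb E[\mathrm{Err}]=o(N)$. If $Q\le c_0N^{4/3}$, some target has $\mathbb E[\mathrm{Err}]\ge(\frac12-o(1))N$ for every position-free network.*
- **Part 2 (all pixels).** *If $Q/N^2\to\infty$, every target has a VAR block with $\Pr[\mathrm{Err}=0]=1-o(1)$. For every $Q$, some target has $\Pr[\mathrm{Err}=0]\le\exp(-\Omega(N^2/Q))$ for every position-free network.*

*Proof.* **Upper bounds.** Call $(X,p)$ *good* if $X$ is rigid and the token $(UX)_p$ occurs only once in $UX$. Suppose that good pairs $(X,p)$ and $(X',p')$ have the same token and the same histogram. Then $UX'=gUX$ for some $g\in G$, and uniqueness of the token gives $g(p')=p$. Hence $f(X')_{p'}=f(X)_p$.

So, on good pairs, $f(X)_p$ is a function of the token and the histogram. There are finitely many possible tokens, and Lemma 4.2 with small $\eta$ and $\delta$ computes this function exactly.

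Two different pixels carry equal tokens with probability at most $1/Q$. By Theorem 6.10, a given pixel fails to be good with probability at most $o(1)+N/Q$. Some pixel fails with probability at most $o(1)+N^2/Q$. This proves both upper bounds.

**Lower bound in Part 1.** Assign an independent fair bit $\xi(X)$ to each $G$-orbit of inputs, and let every entry of $f(X)$ equal $\xi(X)$. Partition the inputs into classes $E_1,\dots,E_Z$ by the histogram of $UX$. A position-free network has the same output histogram throughout a class. Its expected fraction of correct pixels is therefore at most
$$\frac12+\frac1{2Q^n}\sum_{i=1}^Z\Big|\sum_{X\in E_i}(-1)^{\xi(X)}\Big|.$$
Orbits have size at most two. So the mean of the outer sum over the choice of $\xi$ is at most
$$\sum_i\sqrt{2|E_i|}\le\sqrt{2ZQ^n}=o(Q^n),$$
where the first step is the Cauchy–Schwarz inequality and the second is Theorem 6.10. Fix a $\xi$ for which the sum is at most its mean.

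**Lower bound in Part 2.** Let the target label the $G$-orbits of pixels with distinct integers, regardless of $X$. Choose at least $n/2$ pixels $(2k,2l)$ from different orbits. Their tokens are independent and uniform on $Q$ values, so they are all distinct with probability at most $\exp(-\Omega(N^2/Q))$. A position-free network gives equal outputs to equal tokens, so any repetition causes an error. $\square$

## 8 Conclusion

We showed that the redundancy of an up-interpolation layer acts as a positional encoding. With bicubic doubling, one single-head VAR block is universal on non-square images, and transposition is the only obstruction on square ones. On random images, the threshold is $\frac43\log_2N$ bits per token for almost all pixels and $2\log_2N$ bits for all pixels.

These results concern expressive power, and the look-up layers are exponentially wide. Sections 5.2 to 7 use the sampling grid of Definition 3.2 with zero padding, and they assume that interpolated tokens are not rounded. We leave open the effect of rounding, the removal of the factor $N^\epsilon$, and the threshold for scale factors $a>2$, where counting suggests the exponent $a^2/(a^2-1)$.
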